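# Gradient Training Learns Support Before Frequency in Uniform Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller et al. (2026) showed that the exact low-noise scores of a discrete diffusion carry the data support in an exponent and the data frequencies in a coefficient. They conjectured that training learns the support first. We prove a precise form of this conjecture for gradient flow on the low-noise loss of uniform diffusion. For arbitrary data and a class of networks that allows feature learning, we determine the small-noise limit of training. It proceeds in stages, one for each Hamming distance $k$ from the support, and stage $k$ ends at time $(\tau_k+o(1))(K/\sigma)^k\log(K/\sigma)$. The order of learning is forced by the dynamics. For almost every network in the class, the frequency ratios between neighboring valid strings stay wrong by a constant factor until the first stage ends. The model identifies edits into and out of the support strictly earlier. Masked diffusion behaves differently: throughout training, its frequency error is at most a constant times the sum of its invalid mass and the noise level.

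## 1 Introduction

Diffusion language models generate text by reversing a token-wise corruption, usually uniform replacement or masking (Austin et al., 2021). Müller et al. (2026) proposed that such models learn which strings are valid before they learn how likely each valid string is. They supported this hypothesis with experiments and with an expansion of the exact reverse kernel. For uniform noise of level $\sigma$ on $K$ tokens, the true score of a one-token edit $x\to y$ is

$$
s^*(x,y)\approx \underbrace{(\sigma/K)^{d(y)-d(x)}}_{\text{support}}\cdot\underbrace{\bar p(y)/\bar p(x)}_{\text{frequency}}.
$$

Here $d(x)$ is the Hamming distance to the support, and $\bar p(x)$ is the total probability of the valid strings nearest to $x$. They left open when training recovers the two factors in this order.

**Central question.**

> Does gradient training learn the exponent before the coefficient, and if so, what makes the coefficient wait?

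The expansion does not settle this. A score of order $1/\sigma$ occurs only at strings seen with probability $O(\sigma)$, so it produces no large gradient. Moreover, the log-score between two valid strings starts a bounded distance from its target, while a support-improving log-score must travel a distance $\log(K/\sigma)$. One might therefore expect frequencies to come first.

**Small-noise expansion of training.** We expand the training trajectory itself. Put $\varepsilon=\sigma/K$ and $\lambda=\log(1/\varepsilon)$. At time $t=\tau\lambda\varepsilon^{-k}$,

$$
\frac{\text{learned score}}{\text{true score}}=\varepsilon^{-U_k(\tau)+o(1)}.\tag{$\star$}
$$

The exponent error $U_k$ follows a projected gradient flow for a linear program and stops at a finite time $\tau_k$. The learned coefficients are given by Lagrange multipliers of this flow. While the exponents move, the multipliers must balance the force that moves them, and this keeps them away from the data frequencies. There are three consequences.

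1. **Frequencies wait for the support.** For almost every network, frequency ratios are wrong until time $\tau_0\lambda$. Edits touching the support are classified correctly a time of order $\lambda$ earlier.
2. **The support is learned outward.** By time $\varepsilon^{-\alpha}$ with $\alpha>k+\frac12$, thresholding the learned scores repairs any $k+1$ errors. If the edits touching the support determine the model, all errors can be repaired before the frequencies are right.
3. **Masking has no such phase.** At low noise, a masked model that gives little probability to invalid tokens is already calibrated.

**Contributions.** Theorem 2.1 establishes ($\star$) at every stage and identifies the coefficients. Theorem 2.2 proves that the order is forced, and Theorem 2.3 gives the contrast with masking. Corollary 2.1 derives from training the coarse accuracy that Müller et al. take as a hypothesis. Proposition 3.1 solves the tabular softmax model, in which the ratio of the two learning times diverges.

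**Relation to prior work.** For Gaussian diffusion, Li et al. (2025) and Shen et al. (2026) show that coarse scores suffice to recover a data manifold. Huang et al. (2026) analyze training that first aligns with the manifold and then refines the score. Klinger et al. (2026) relate the order of learning to the noise weighting. Blunda et al. (2026) and Yoon and Chakraborty (2026) give statistical rates for discrete diffusion on sparse distributions. For linear models trained with cross-entropy, Ji and Telgarsky (2018) and Thrampoulidis (2024) split the parameters into a diverging part and a converging part. Our treatment of masking uses the same split.

Several tools are borrowed. Logarithmic time rescaling appears in Berthier (2023) and Pesme and Flammarion (2023). Multipliers of exponential penalties were studied by Cominetti and San Martín (1994). We use the energy method for limits of gradient flows (Attouch, 1984; Sandier and Serfaty, 2004), the comparison argument for moving convex sets (Moreau, 1977), and slope bounds on path length (Bolte et al., 2010). Our contribution is the limiting dynamics of the diffusion loss and the proof that it blocks frequency learning.

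## 2 Small-Noise Expansion of the Training Dynamics

### 2.1 Recap of Uniform Diffusion and Its Training

**General setup.** Let $p$ be a distribution on $\mathcal X=[K]^H$ with support $D\ne\mathcal X$. Define $d,\bar p,\varepsilon,\lambda$ as above, and let $\rho=\max_x d(x)$. Resampling each token uniformly with probability $\sigma$ gives

$$
q_\sigma(x)=\sum_{z\in D}p(z)\,\varepsilon^{d(x,z)}\bigl(1-(K-1)\varepsilon\bigr)^{H-d(x,z)}=(\bar p(x)+o(1))\,\varepsilon^{d(x)}.\tag{1}
$$

Limits are as $\sigma\to0$. Constants $c,C>0$ may depend on the data and the network, but not on $\sigma$ or on training time.

**Edits and layers.** Let $E$ be the set of ordered pairs $e=(x,y)$ at Hamming distance one. The *layer* of $e$ is $k_e=d(y)$. We write

$$
\Delta_e=d(y)-d(x),\qquad \bar p_e=\bar p(y),\qquad s_e^*=q_\sigma(y)/q_\sigma(x).
$$

**The loss.** Up to its weight and an additive constant, the contribution of level $\sigma$ to the continuous-time variational bound is the score entropy (Lou et al., 2024),

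$$
L_\sigma(s)=\sum_{e=(x,y)}\bigl(q_\sigma(x)s_e-q_\sigma(y)\log s_e\bigr).
$$

In terms of the error $u=\log(s/s^*)$, the excess loss is the convex function

$$
\mathcal E(u)=\sum_{e=(x,y)}q_\sigma(y)\,\psi(u_e),\qquad \psi(a)=\exp(a)-1-a.
$$

Since $\exp(a)\le 2+2\psi(a)$, every edit satisfies

$$
\exp(u_e)\le 2+2\mathcal E(u)/q_\sigma(y).\tag{2}
$$

**Assumption 2.1 (Network).** The network is a map $F:\mathbb R^N\to V$, where $V\subseteq\mathbb R^E$ is a linear subspace, and:

- Every $v\in V$ is reciprocal, meaning $v_{(y,x)}=-v_{(x,y)}$.
- The true log-scores $\log s^*$ lie in $V$ for all small $\sigma$.
- The Jacobian $J$ of $F$ is Lipschitz, and the tangent kernel $\Theta=JJ^\top$ has its eigenvalues on $V$ in a fixed interval $[\kappa^{-1},\kappa]$.
- The initialization satisfies $F(\theta_{\rm init})=0$.

Appendix A gives examples. The learned scores and the training dynamics are

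$$
s_\theta=\exp(\lambda F(\theta)),\qquad \dot\theta=-\lambda^{-2}\nabla_\theta L_\sigma(s_\theta).
$$

For linear $F$, this is ordinary gradient flow on the weights $\lambda\theta$. For nonlinear $F$, the parameters move a distance of order one, so the tangent kernel can change substantially.

### 2.2 Main Results: Small-Noise Expansion of Training

We first describe the limiting objects. Define

$$
\begin{aligned}
V_k&=\{v\in V: v_e=0\text{ if }k_e<k\},\\
P_\alpha&=\{U\in V: U_e=0\text{ if }k_e<\alpha,\quad U_e\le k_e-\alpha\text{ if }k_e\ge\alpha\}.
\end{aligned}
$$

By reciprocity, $P_\alpha$ is a compact polytope. Let $\Pi_k$ be the orthogonal projection of $\mathbb R^E$ onto $V_k$. Call an edit $e$ *$k$-determined* if $v_e=0$ for all $v\in V_{k+1}$. Every edit touching $D$ is $0$-determined.

Put $b^k_e=\bar p_e\mathbf 1\{k_e=k\}$. The *stage-$k$ flow* is projected gradient ascent on $\langle b^k,U\rangle$. It consists of an absolutely continuous path $\theta$ and a *force* $g\in V$ such that, for almost every $\tau$,

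$$
\theta'=J(\theta)^\top g,\qquad U:=F(\theta)+\Delta\in P_k,\qquad \langle b^k-g,Z-U\rangle\le0\quad\forall Z\in P_k.\tag{3}
$$

Its active set is $I(\tau)=\{e:k_e\ge k,\ U_e(\tau)=k_e-k\}$. For such a set $I$, let

$$
\mathcal M_I=\text{closure of }\bigl\{(\bar p_e\exp(v_e)\mathbf 1\{e\in I\})_{e\in E}:v\in V_k\bigr\}.
$$

Convergence in measure below refers to Lebesgue measure on bounded intervals of $\tau$.

**Theorem 2.1 (Expansion of training).** *Under Assumption 2.1, for each $k=0,\dots,\rho$ there is a solution $(\theta_k,g_k,U_k)$ of (3) that moves until a finite time $\tau_k$ and is constant afterwards. The first starts at $\theta_{\rm init}$ and has $\tau_0>0$. At training time $t=\tau\lambda\varepsilon^{-k}$, the following hold.*

1. ***Exponents.** Locally uniformly in $\tau>0$, we have $\theta(t)\to\theta_k(\tau)$ and $u(t)/\lambda\to U_k(\tau)$. The error $U_k(\tau_k)$ vanishes on every $k$-determined edit.*
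2. ***Coefficients.** For almost every $\tau$, exactly one $\mu(\tau)\in\mathcal M_{I(\tau)}$ satisfies*
$$
\Pi_k\mu(\tau)=\Pi_k\bigl(b^k-g_k(\tau)\bigr).\tag{4}
$$
*For every edit of layer $k$, $s_e(t)/s_e^*\to\mu_e(\tau)/\bar p_e$ in measure.*
3. ***Calibration.** If $\tau>\tau_k$, then $s_e/s_e^*\to1$ on every $k$-determined edit, uniformly over all training times after $t$.*

Equation (4) explains the mechanism. The derivative of the loss with respect to a log-score is $q_\sigma(x)s_e-q_\sigma(y)$. On an edit from outside $D$ into $D$, it stays near $-p(y)$ until the score has grown to order $1/\varepsilon$. Shared parameters transmit this force to edits between valid strings. Those edits can push back only if their own derivatives are nonzero, which means that their scores are wrong.

The next result shows that this happens generically, including under feature learning.

**Theorem 2.2 (Frequencies wait for the support).** *Fix any data distribution.*

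1. *Let $F$ be any network satisfying Assumption 2.1. For Lebesgue-almost every invertible linear map $M:V\to V$, the network $MF$ has the following property. For almost every $\tau<\tau_0$ and every edit $e=(x,y)$ between valid strings with $p(x)\ne p(y)$, the limiting learned score differs from $p(y)/p(x)$.*
2. *For linear networks, almost every kernel $\Theta$ has a constant $c>0$ with the following property. For every $k$, almost every $\tau<\tau_k$, and every layer-$k$ edit on which $V_k$ does not vanish,*
$$
\bigl|\mu_e(\tau)/\bar p_e-1\bigr|\ge c.
$$

The map $M$ can be taken arbitrarily close to the identity. In part 2, whenever $\tau_k>0$, these coefficients all jump to their true values at the same time $(\tau_k+o(1))\lambda\varepsilon^{-k}$.

**Other noise levels.** The proofs use only (1) and the fact that $E$ is the directed edge set of a finite graph. We may therefore add finitely many fixed noise levels $\sigma'$ to the loss of a shared network satisfying Assumption 2.1. Each adds a copy of the graph with $d\equiv0$ and $\bar p=q_{\sigma'}$. By Theorem 2.2, the scores at these levels also wait until time $\tau_0\lambda$.

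**Masked diffusion.** A masked model predicts a softmax distribution $\hat\pi_c$ for each masked position and context $c$. Its loss at level $\sigma$ is $\sigma^{-1}$ times the expected cross-entropy, summed over masked positions (Sahoo et al., 2024).

Let the logits $z$ range over a linear subspace, start at zero, and follow $\dot z=-\Theta(t)\nabla L^{\rm mask}_\sigma$. The kernel $\Theta(t)$ is arbitrary, with eigenvalues in $[\kappa^{-1},\kappa]$. Let $\mathcal C$ be the set of contexts obtained by masking one token of a valid string. Write $\pi_c$ for the true conditional and $A_c$ for its support. Assume that some logits in the subspace satisfy $\hat\pi_c(\cdot\mid A_c)=\pi_c$ for all $c\in\mathcal C$.

**Theorem 2.3 (No separation for masking).** *Let $\iota(t)=\max_{c\in\mathcal C}\bigl(1-\hat\pi_c(A_c)\bigr)$ be the invalid mass. For all $\sigma\le\frac12$ and all $t\ge0$,*

$$
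\max_{c\in\mathcal C}\operatorname{TV}(\hat\pi_c,\pi_c)\le C\,(\iota(t)+\sigma),\qquad \iota(t)+\sigma\ge\frac{1}{C(1+t)}.
$$

Under uniform noise, Section 3 exhibits invalid mass $\sigma^{0.99+o(1)}$ together with a constant error in total variation.

### 2.3 Implication: Support Recovery from Early-Stopped Models

The *thresholding rule* repeatedly applies any edit whose learned score exceeds $\sigma^{-1/2}$, and stops when there is none. Müller et al. (2026, Corollary 2.1) show that it selects exactly the support-improving edits if the multiplicative error is $o(\sigma^{-1/2})$. We can now say when training delivers this behavior.

**Corollary 2.1 (Valid before calibrated).** *Under Assumption 2.1, put $\tau_{\rm supp}=\max\{0,\ \tau_0-1/(2\kappa\|b^0\|)\}<\tau_0$.*

1. *At time $\tau\lambda$ with $\tau>\tau_{\rm supp}$, the multiplicative error is $o(\sigma^{-1/2})$ on every $0$-determined edit. If $V_1=\{0\}$, then for small $\sigma$ the thresholding rule takes every string to a nearest valid string.*
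2. *For any $V$, at times $t\ge\varepsilon^{-\alpha}$ with $\alpha>k+\frac12$ and for small $\sigma$, the rule takes every string with $d(x)\le k+1$ to a nearest valid string.*

*Proof.* Step 2 in Appendix B.2 gives $\|U_0'\|\le\kappa\|b^0\|$. Since $U_0(\tau_0)$ vanishes on $0$-determined edits, $|U_{0,e}(\tau)|<\frac12$ on them for $\tau>\tau_{\rm supp}$. This is the claimed accuracy. If $V_1=\{0\}$, it holds on all edits. By (1), the threshold then selects exactly the edits that lower $d$, so the rule reaches $D$ in $d(x)$ steps.

For part 2, Lemma B.1 gives $\mathcal E\le C\lambda^2\varepsilon^\alpha=o(\varepsilon^k)$. An improving edit from $x$ has layer at most $k$, so its score is of order $1/\varepsilon$. By (2), any other edit from $x$ has score at most $2s_e^*+2\mathcal E/q_\sigma(x)=o(\sigma^{-1/2})$. ∎

Thus, for almost every network with $V_1=\{0\}$, there is a window $(\tau_{\rm supp}\lambda,\tau_0\lambda)$ in which the rule always outputs a valid string while the frequency ratios in Theorem 2.2 are wrong.

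## 3 An Exactly Solvable Model

We now give an example that needs no genericity. Each context $c=(h,x^{-h})$ has its own logits $z_c\in\mathbb R^K$, initialized at zero and trained by gradient flow. The log-score for replacing token $a$ by $a'$ is $z_c(a')-z_c(a)$.

Fix a context. Let $k$ be the least distance to $D$ among its completions. Let $A$ be the set of tokens attaining it, and assume $2\le n:=|A|<K$. For $a\in A$, put

$$
w=\sum_{a'\in A}\bar p(c,a'),\qquad \pi_a=\bar p(c,a)/w.
$$

When $k=0$, $A$ is the set of valid tokens and $\pi$ is their true conditional law.

**Proposition 3.1 (The frequency plateau).** *At time $t=\tau\lambda/(w\varepsilon^k)$, the distribution $\operatorname{softmax}(z_c)$ gives mass $\varepsilon^{\min\{1,K\tau/n\}+o(1)}$ to tokens outside $A$. For $\tau>n/K$, it converges to $\pi$. On $0<\tau<n/K$, it converges in measure to the unique positive distribution $\tilde\pi$ on $A$ with*

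$$
\beta\tilde\pi_a-\frac{\pi_a}{\tilde\pi_a}=K\Bigl(\pi_a-\frac1n\Bigr),\qquad \beta=\sum_{a\in A}\frac{\pi_a}{\tilde\pi_a}.\tag{5}
$$

*We have $\tilde\pi=\pi$ only if $\pi$ is uniform. Otherwise, with $\eta=\sum_a(\pi_a-1/n)_+$,*

$$
\operatorname{TV}\Bigl(\tilde\pi,\ \frac{(\pi-1/n)_+}{\eta}\Bigr)\le\sqrt{\frac{n}{K\eta}}.
$$

*Proof.* The loss decouples over contexts. After division by $w\varepsilon^k$, this context is a stage-$0$ problem on the complete graph on $[K]$, with $d=\mathbf 1_{A^c}$.

For $\theta=z_c/\lambda$, the constraints are $\theta_{a'}-\theta_a\le d(a)$, so $\theta$ is constant on $A$. The objective has gradient $K\pi-\mathbf 1$. Its component $K(\pi-\mathbf 1_A/n)$ is orthogonal to the feasible set. The solution of (3) is therefore

$$
\theta(\tau)=\min\{\tau,n/K\}\,(K\mathbf 1_A/n-\mathbf 1).
$$

This gives the mass outside $A$ and the stopping time.

For $0<\tau<n/K$, the active edits are those within $A$. Reciprocity keeps their multipliers positive, so $\mu_{(a,a')}=\pi_a\tilde\pi_{a'}/\tilde\pi_a$ for a positive distribution $\tilde\pi$. Equation (4) is equivalent to $\theta'=J^\top(b^0-\mu)$. Its coordinates outside $A$ hold automatically, and its coordinate $a\in A$ reads

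$$
K/n-1=K\pi_a-1-(\beta\tilde\pi_a-\pi_a/\tilde\pi_a).
$$

This is (5). The left side of (5) vanishes at $\tilde\pi=\pi$, so $\pi$ solves it only when uniform.

Solving the quadratic (5) gives

$$
0\le\tilde\pi_a-K(\pi_a-1/n)_+/\beta\le\sqrt{\pi_a/\beta}.
$$

Summing over $a$ shows that $\beta\ge K\eta$ and $1-K\eta/\beta\le\sqrt{n/\beta}$. By the lower bound on $\tilde\pi_a$, the total variation in question is at most $1-K\eta/\beta$. ∎

For $k=0$, the invalid mass falls below any fixed level in time $o(\lambda)$, while nonuniform frequencies take time $(n/(Kw)+o(1))\lambda$. The ratio of these times diverges. The distortion is also large: with $K=64$, a true split of $60/40$ is held at about $94/6$.

This model shows why Corollary 2.1 needs a condition for global repair. Strings at distance two are not repaired at any time $o(\lambda/\varepsilon)$, although the frequencies between valid neighbors are right by time $O(\lambda)$. Without parameter sharing, the hypothesis holds within each layer and fails across layers.

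## 4 Limitations and Future Directions

The results concern population gradient flow, with the data fixed as $\sigma\to0$. The constants can be exponential in $H$. We assume reciprocal scores and a well-conditioned tangent kernel. Theorem 2.2 is an almost-everywhere statement, so a particular architecture must be checked through (4).

We train at one low noise level, possibly together with fixed levels of comparable weight. The integrated variational bound gives vanishing weight to the lowest levels, and we do not determine its behavior for a network shared across all of them.

Finally, Theorem 2.3 concerns probability mass, whereas the masked experiments of Müller et al. measure rankings. The two are compatible, and explaining those experiments remains open. Finite samples, stochastic gradients and growing vocabularies are natural next cases.

# Appendix

## A Parameterizations Covered by Assumption 2.1

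**Reciprocal scores.** True scores are reciprocal. So are the scores of an energy-based model, and those of a model that predicts each noisy token from the other positions (Sun et al., 2023). Any other log-score network can be antisymmetrized.

**Linear and nonlinear networks.** A linear model with arbitrary reciprocal features satisfies the kernel condition, with $V$ the span of its features. For a nonlinear example, take any $V$-valued network with bounded first and second derivatives, add a linear branch onto $V$, and subtract the initial output.

**An example with $V_1=\{0\}$.** Split the string into independent blocks. Give each block arbitrary positive frequencies on the words whose token sum modulo $K$ lies in a fixed set $\Sigma$, where $1<|\Sigma|<K$. Let the logits at each position be an arbitrary function of the other tokens in its block.

The true scores have this form. Every block context occurs in a valid string, so the layer-$0$ edits determine all logit differences. Hence $V_1=\{0\}$, although $\rho$ equals the number of blocks.

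## B Deferred Proofs for Section 2

Gradients of $\mathcal E$ are taken within $V$, and $\sigma$ is small. The training flow satisfies

$$
\dot\theta=-\lambda^{-1}J^\top\nabla\mathcal E,\qquad \dot{\mathcal E}=-\|J^\top\nabla\mathcal E\|^2.\tag{6}
$$

### B.1 Auxiliary Lemmas

**Lemma B.1.** *The initial excess loss $\mathcal E_{\rm init}$ lies between $c\lambda$ and $C\lambda$. Every $u\in V$ with $\mathcal E(u)\le\mathcal E_{\rm init}$ has $\|u\|_\infty\le(\rho+1)\lambda$. The flow exists for all time and satisfies $\mathcal E\le C\lambda^2/t$.*

*Proof.* Initially, the edit $(x,y)$ contributes $q_\sigma(x)-q_\sigma(y)+q_\sigma(y)\log s_e^*$. This is nonnegative and $O(\lambda)$. It is $(p(y)+o(1))\lambda$ when $x\notin D$ and $y\in D$, and such an edit exists.

By (2), $u_e\le k_e\lambda+O(\log\lambda)$ on the sublevel set. Reciprocity gives the lower bound on $u_e$. The velocity in (6) is therefore bounded for each $\sigma$, which gives global existence.

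Finally, convexity and $\mathcal E(0)=0$ give $\mathcal E\le\|\nabla\mathcal E\|\,\|u\|$. Hence $\dot{\mathcal E}\le-c\mathcal E^2/\lambda^2$, and the last claim follows. ∎

The next lemma uses the bound of Hoffman (1952). For a consistent finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times its largest violation. The constant depends only on the coefficient matrix.

**Lemma B.2.** *For a sufficiently large constant $B$ and all $0\le k\le\rho$,*

$$
\mathcal E(u)\ge B\lambda\varepsilon^{k+1}\quad\Longrightarrow\quad\|\nabla\mathcal E(u)\|\ge c\min\{\mathcal E(u),\varepsilon^k\}.
$$

*Proof.* First suppose $r:=\mathcal E(u)\le\varepsilon^k$. Put $\delta=1/(4|E|)$ and consider the following system in $v\in V$:

$$
v_e=0\quad(k_e\le k),\qquad v_e\le\log\bigl(\delta r/q_\sigma(y)\bigr)\quad(k_e>k).
$$

It is satisfied by $v=0$. The point $u$ violates it by $O(1)$: we have $\psi(u_e)\le C$ when $k_e\le k$, and (2) gives $q_\sigma(y)\exp(u_e)\le4r$ when $k_e>k$.

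Hoffman's bound yields a solution with $\|u-v\|\le C$. By Lemma B.1, $\|v\|_\infty\le(\rho+2)\lambda$. For large $B$, it follows that

$$
\mathcal E(v)\le\sum_{k_e>k}\bigl(\delta r+q_\sigma(y)|v_e|\bigr)\le r/2.
$$

Convexity now gives $\|\nabla\mathcal E(u)\|\ge r/(2C)$.

If $\mathcal E(u)>\varepsilon^k$, let $v$ be the nearest point to $u$ in $\{\mathcal E\le\varepsilon^k\}$. Then $\mathcal E(v)=\varepsilon^k$, and $u-v$ is a positive multiple of $\nabla\mathcal E(v)$. Monotonicity of the gradient gives $\|\nabla\mathcal E(u)\|\ge\|\nabla\mathcal E(v)\|\ge c\varepsilon^k$. ∎

The case $a=0$ of the following lemma is the uniqueness part of Birch's theorem (Birch, 1963). The other case drives Theorem 2.2.

**Lemma B.3.** *Let $\mu,\tilde\mu\in\mathcal M_I$ satisfy $\Pi_k(\mu-\tilde\mu)=a\,\Pi_k\mathbf 1_e$. If $a=0$, or if $\mu_e=\tilde\mu_e>0$, then $\mu=\tilde\mu$.*

*Proof.* Choose $v^i,\tilde v^i\in V_k$ whose images in $\mathcal M_I$ converge to $\mu,\tilde\mu$. Since $\mu-\tilde\mu-a\mathbf 1_e$ is orthogonal to $V_k$,

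$$
\sum_{j\in I}(\mu_j-\tilde\mu_j)(v^i_j-\tilde v^i_j)=a(v^i_e-\tilde v^i_e)\longrightarrow0.
$$

A term with $\mu_j=\tilde\mu_j$ is zero. Any other term tends to $(\mu_j-\tilde\mu_j)\log(\mu_j/\tilde\mu_j)\in(0,\infty]$, so there are no other terms. ∎

We also need a comparison inequality. Suppose $\theta'=J(\theta)^\top g$ and $\tilde\theta'=J(\tilde\theta)^\top\tilde g$, with $g,\tilde g$ bounded. Since $J$ is Lipschitz,

$$
\tfrac12\bigl(\|\theta-\tilde\theta\|^2\bigr)'\le\langle g-\tilde g,F(\theta)-F(\tilde\theta)\rangle+C\|\theta-\tilde\theta\|^2.\tag{7}
$$

### B.2 Proof of Theorem 2.1

Enlarge $B$ so that $\mathcal E_{\rm init}\le B\lambda$. Let $t_k$ be the first time at which $\mathcal E\le B\lambda\varepsilon^k$. We argue by induction, with the hypothesis

$$
t_k=o(\lambda\varepsilon^{-k})\quad\text{and}\quad\theta(t_k)\text{ converges}.\tag{8}
$$

It holds for $k=0$, because $t_0=0$.

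Assume (8), and use the clock $t=t_k+\tau\lambda\varepsilon^{-k}$. The shift by $t_k$ does not affect the conclusions. Write $b=b^k$ and

$$
U_\sigma=\frac u\lambda,\qquad \Phi_\sigma(U)=\frac{\mathcal E(\lambda U)}{\lambda\varepsilon^k},\qquad g_\sigma=-\nabla\Phi_\sigma(U_\sigma).
$$

Then $U_\sigma=F(\theta_\sigma)+\Delta+o(1)$, and (6) becomes

$$
\theta_\sigma'=J^\top g_\sigma,\qquad \Phi_\sigma(U_\sigma)'=-\|\theta_\sigma'\|^2,\qquad 0\le\Phi_\sigma(U_\sigma)\le B.\tag{9}
$$

**Step 1: limits solve (3).** By (9), $\theta_\sigma'$ and $g_\sigma$ are bounded in $L^2$. Along a subsequence, $\theta_\sigma\to\theta$ uniformly on bounded intervals and $g_\sigma\to g$ weakly. The limits satisfy $\theta'=J^\top g$.

The loss bound gives $\psi(u_e)\le C\lambda\varepsilon^{k-k_e}$. Hence $U=F(\theta)+\Delta$ lies in $P_k$. It also gives $u_e\to0$ for $k_e<k$, and therefore

$$
u-\Pi_ku\to0.\tag{10}
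$$

Termwise inspection shows that $\Phi_\sigma(Z)=-\langle b,Z\rangle+o(1)$ uniformly on $P_k$: layers below $k$ contribute zero, and layers above $k$ contribute $O(1/\lambda)$. Using $\psi(a)\ge\max\{0,-1-a\}$ on the left and convexity on the right, we obtain, for every $Z\in P_k$,

$$
-\langle b,U_\sigma\rangle-o(1)\le\Phi_\sigma(U_\sigma)\le-\langle b,Z\rangle+\langle g_\sigma,Z-U_\sigma\rangle+o(1).\tag{11}
$$

Passing to the weak limit for each vertex $Z$ of $P_k$ proves (3).

**Step 2: the solution is unique and stops.** For any solution of (3), $U(\tau)$ maximizes $\langle b-g(\tau),\cdot\rangle$ over $P_k$. Hence $\langle b-g,U'\rangle=0$ almost everywhere, so

$$
\langle b,U'\rangle=\langle g,U'\rangle=\|\theta'\|^2.\tag{12}
$$

This gives $\|\theta'\|\le\sqrt\kappa\,\|b\|$. Both $\|g\|$ and $\|U'\|$ are therefore at most $\kappa\|b\|$.

For two solutions, adding their inequalities in (3) gives $\langle g-\tilde g,U-\tilde U\rangle\le0$. By (7) and Grönwall's inequality, the initial point determines the solution. Thus the whole family $\theta_\sigma$ converges.

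The maximum of $\langle b,\cdot\rangle$ on $P_k$ is zero. It is attained exactly at the points that vanish on layer $k$. At any other point, $\Pi_0b$ lies outside the normal cone of $P_k$ in $V$, while $\Pi_0b-g$ lies inside it. There are finitely many such cones, and they are closed, so $\|g\|\ge c$.

By (12), the maximum is reached at a finite time $\tau_k$, after which $g=0$. We have $\tau_0>0$ because $\langle b^0,\Delta\rangle<0$. This proves part 1.

**Step 3: the forces converge strongly.** Taking $Z=U(\tau)$ in (11) shows that $\Phi_\sigma(U_\sigma)\to-\langle b,U\rangle$ in $L^2_{\rm loc}$. These functions are monotone and the limit is continuous, so the convergence holds at every $\tau>0$.

By (9) and (12), $\int\|\theta_\sigma'\|^2\to\int\|\theta'\|^2$ on each compact subinterval of $(0,\infty)$. Weak convergence and convergence of norms imply strong convergence. Therefore $g_\sigma=\Theta^{-1}J\theta_\sigma'\to g$ in measure.

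**Step 4: coefficients.** Pass to a subsequence along which $g_\sigma(\tau)\to g(\tau)$ almost everywhere, and fix such a $\tau$. Define $\mu^\sigma_e=\varepsilon^{-k}q_\sigma(y)\exp(u_e)$ for $k_e\ge k$, and $\mu^\sigma_e=0$ otherwise. Differentiating $\mathcal E$ gives

$$
\Pi_k\mu^\sigma=\Pi_k(b-g_\sigma)+o(1).
$$

For $e\notin I(\tau)$, we have $\mu^\sigma_e\to0$. For $e\in I(\tau)$, (1) and (10) give

$$
\mu^\sigma_e=(1+o(1))\,\bar p_e\exp(\xi_e),\qquad \xi=\Pi_ku-\lambda U(\tau)\in V_k.
$$

The vectors $\mu^\sigma$ are bounded. Otherwise, along a subsequence with $\|\mu^\sigma\|\to\infty$, their normalizations converge to a nonzero $\zeta\ge0$ that is supported on $I(\tau)$ and orthogonal to $V_k$. Then $\langle\zeta,\xi\rangle=0$, although $\xi_e\to+\infty$ wherever $\zeta_e>0$. This is a contradiction.

Every limit point of $\mu^\sigma$ thus lies in $\mathcal M_{I(\tau)}$ and satisfies (4). It is unique by Lemma B.3. On layer $k$, we have $s_e/s_e^*=(1+o(1))\mu^\sigma_e/\bar p_e$. Every sequence of noise levels has a subsequence to which this argument applies, which proves part 2.

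**Step 5: calibration.** Let $\tau>\tau_k$. All layer-$k$ edits are active, and every other active edit has $U_e>0$. Taking $v=-aU$ with $a\to\infty$ in the definition of $\mathcal M_I$ shows that $b\in\mathcal M_I$. Since $g=0$, uniqueness gives $\mu=b$.

At a time where Step 4 applies, it follows that $\mathcal E(\Pi_ku)=o(\varepsilon^k)$. By convexity and (10),

$$
\mathcal E(u)\le\mathcal E(\Pi_ku)+\varepsilon^k\|g_\sigma\|\,\|u-\Pi_ku\|=o(\varepsilon^k).
$$

Such times exist arbitrarily close to $\tau_k$, and the loss never increases. Hence $u_e\to0$ on all layers up to $k$, uniformly at later times. The error on a $k$-determined edit is a fixed linear function of these errors. This proves part 3.

**Step 6: passage to the next stage.** The clock time at which $\mathcal E$ reaches $\varepsilon^k$ tends to $\tau_k$. Indeed, $\Phi_\sigma(U_\sigma)$ has a positive limit before $\tau_k$ and tends to zero after $\tau_k$. By Lemma B.2, it decreases at rate at least $c$ while $\mathcal E\ge\varepsilon^k$.

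From then until $t_{k+1}$, Lemma B.2 gives $\dot{\mathcal E}\le-c\mathcal E^2$. Therefore

$$
t_{k+1}=O(\lambda\varepsilon^{-k})+O(\varepsilon^{-k-1}/\lambda)=o(\lambda\varepsilon^{-k-1}).
$$

It remains to show that $\theta(t_{k+1})$ converges. Let $\vartheta_\sigma(\alpha)$ be the parameter at which $\mathcal E=\varepsilon^\alpha$, for $k\le\alpha\le\alpha_\sigma$. Here $\varepsilon^{\alpha_\sigma}=B\lambda\varepsilon^{k+1}$, so $\alpha_\sigma\to k+1$. We have just shown that $\vartheta_\sigma(k)\to\theta_k(\tau_k)$. By (6) and Lemma B.2,

$$
\frac{d\vartheta_\sigma}{d\alpha}=J^\top\gamma_\sigma,\qquad \gamma_\sigma=-\frac{\mathcal E\,\nabla\mathcal E}{\|J^\top\nabla\mathcal E\|^2},\qquad\|\gamma_\sigma\|\le C.
$$

For fixed $\alpha\in(k,k+1)$, the convex sets $\mathcal S_\sigma=\{U\in V:\mathcal E(\lambda U)\le\varepsilon^\alpha\}$ converge to $P_\alpha$ in Hausdorff distance. To see this, note that they are uniformly bounded, and that $\psi(\lambda U_e)\le C\varepsilon^{\alpha-k_e}$ puts their limit points in $P_\alpha$. Conversely, for fixed $\delta\in(0,1)$, we have $\mathcal E(\lambda U)=o(\varepsilon^\alpha)$ uniformly on $(1-\delta)P_\alpha$.

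Convexity gives $\langle\gamma_\sigma,Z-U_\sigma\rangle\ge0$ for $Z\in\mathcal S_\sigma$. For two noise levels $\sigma,\tilde\sigma\to0$, compared at the same $\alpha$, it follows that

$$
\langle\gamma_\sigma,U_\sigma-U_{\tilde\sigma}\rangle\le C\operatorname{dist}(U_{\tilde\sigma},\mathcal S_\sigma)\to0.
$$

The same holds with the two levels exchanged. The first term on the right of (7) is thus bounded above by a uniformly bounded function that tends to zero for each $\alpha$.

By dominated convergence and Grönwall's inequality, the paths $\vartheta_\sigma$ form a Cauchy family on each compact subinterval of $[k,k+1)$. They are uniformly Lipschitz, so $\theta(t_{k+1})=\vartheta_\sigma(\alpha_\sigma)$ converges. This is (8) for $k+1$. ∎

### B.3 Proof of Theorem 2.2

**Part 1.** We perturb the network in a way that preserves the limiting path and shifts the force.

Fix an edit $e$ as in the statement, and put $\nu=\Pi_0\mathbf 1_e$. Then $\nu\ne0$, because $\log s^*\in V$ and $\log s_e^*\to\log(p(y)/p(x))\ne0$. Reciprocity forces $U_e=0$ on $P_0$, and $\Delta_e=0$. Thus $P_0$ and the path $F(\theta_0(\tau))$ both lie in $\nu^\perp$.

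For $\ell\in V\cap\nu^\perp$, define the shear $\Gamma_\ell v=v+\langle\nu,v\rangle\ell$. It fixes $\nu^\perp$ pointwise. The path $\theta_0$ also solves (3) for the network $\Gamma_\ell F$, with force

$$
g^\ell=g_0-\langle\ell,g_0\rangle\nu.
$$

Indeed, the outputs along the path are unchanged, $\Gamma_\ell^\top g^\ell=g_0$, and $g^\ell-g_0$ is orthogonal to $P_0$. By uniqueness, all these networks have the same $U_0$, $I(\tau)$ and $\tau_0$.

Fix $\tau<\tau_0$ outside a null set. By (12), $\langle g_0,U_0'\rangle>0$, while $U_0'\perp\nu$. So $\ell\mapsto\langle\ell,g_0\rangle$ is a nonzero linear functional. By (4),

$$
\Pi_0(\mu^\ell-\mu^{\tilde\ell})=\langle\ell-\tilde\ell,g_0\rangle\nu.
$$

If $\mu^\ell_e=\mu^{\tilde\ell}_e=\bar p_e$, Lemma B.3 gives $\langle\ell-\tilde\ell,g_0\rangle=0$. The shears for which the score is right at time $\tau$ therefore lie in one affine hyperplane.

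Let $\chi(M)$ be the measure of the set of times before $\tau_0$ at which $MF$ has the right limiting score on $e$. This function is Borel. Indeed, the limiting path is a pointwise limit of functions continuous in $(M,\tau)$, so its derivative, force and active set are Borel. The score is right exactly when $\Pi_0(b^0-g)$ belongs to $\Pi_0\{\mu\in\mathcal M_I:\mu_e=\bar p_e\}$, a countable union of compact sets.

Applying the shear argument to $MF$ and using Tonelli's theorem gives $\int\chi(\Gamma_\ell M)\,d\ell=0$ for every invertible $M$. Since $\det\Gamma_\ell=1$, the map $M\mapsto\Gamma_\ell M$ preserves Lebesgue measure. Integrating over $M$ shows that $\chi=0$ almost everywhere. There are finitely many edits, so part 1 follows.

**Part 2.** Fix $k$, an active set $I$, and a layer-$k$ edit $e$ with $\Pi_k\mathbf 1_e\ne0$. If $e\notin I$, then $\mu_e=0$, so assume $e\in I$. Decompose $V_k$ orthogonally as $W\oplus\mathcal N$, where

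$$
W=\{v\in V_k:v_I=0\},\qquad \mathcal N=\Pi_k\mathbb R^I.
$$

By Lemma B.3, the Borel set $\mathcal Z=\Pi_k\{\mu\in\mathcal M_I:\mu_e=\bar p_e\}$ meets each line parallel to $\Pi_k\mathbf 1_e$ at most once. It is therefore null in $\mathcal N$.

At almost every time with active set $I$, we have $\Theta g=U'\in W$, because the derivative of a Lipschitz function vanishes almost everywhere on a level set. Also, (3) gives $b^k-g\perp W$. In block form on $V=W\oplus W^\perp$, these conditions say

$$
g_W=b^k_W,\qquad g_\perp=-\Theta_{\perp\perp}^{-1}\Theta_{\perp W}\,b^k_W.
$$

Before $\tau_k$ we have $g\ne0$, so $b^k_W\ne0$. With the diagonal blocks of $\Theta$ fixed, $\Pi_k(b^k-g)$ is then an affine function of $\Theta_{\perp W}$ that maps onto $\mathcal N$. By Fubini's theorem, it lies in $\mathcal Z$ only for a null set of kernels.

There are finitely many triples $(k,I,e)$. For a kernel outside the union of their null sets, $\mu_e/\bar p_e$ takes finitely many values before $\tau_k$, and none equals one. ∎

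### B.4 Proof of Theorem 2.3

For $c\in\mathcal C$, let $w_c$ be the probability of its visible tokens under $p$. Define

$$
Q=\sum_{c\in\mathcal C}w_c\operatorname{KL}\bigl(\pi_c\,\|\,\hat\pi_c(\cdot\mid A_c)\bigr),\qquad R=-\sum_{c\in\mathcal C}w_c\log\hat\pi_c(A_c).
$$

Up to an additive constant and the factor $(1-\sigma)^{H-1}\in[2^{1-H},1]$, the loss is $Q+R+G$. The term $G\ge0$ collects the contexts with at least two masks. Their weights are $O(\sigma)$ and cross-entropy has bounded gradients, so $\|\nabla G\|\le C\sigma$.

The loss decreases, so $Q+R\le C$ throughout training. In particular, $R$ and $\iota$ are within constant factors of each other.

The gradient of $-\log\hat\pi_c(A_c)$ is $\hat\pi_c-\hat\pi_c(\cdot\mid A_c)$, whose $\ell_1$ norm is $2(1-\hat\pi_c(A_c))$. Hence $\|\nabla R\|\le CR$.

The function $Q$ depends only on the valid logits modulo one constant per context. On the image of the logit subspace in this quotient, it is coercive, has positive definite Hessian, and attains the value zero. It is therefore smooth and strongly convex on $\{Q\le C\}$, which gives $cQ\le\|\nabla Q\|^2\le CQ$ there.

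Put $X=\sqrt Q$ and $Y=R+\sigma$. The preceding bounds yield constants $c_1,C_1>0$ with

$$
\dot X\le-c_1X+C_1Y\quad\text{where }X>0,\qquad |\dot Y|\le C_1Y(X+Y).
$$

Since $D\ne\mathcal X$, some context has an invalid token, so $R(0)>0$. Let $\Lambda=\max\{1,\ 2C_1/c_1,\ X(0)/R(0)\}$.

Consider a maximal interval on which $X>\Lambda Y$. At its left endpoint, $X=\Lambda Y$. Inside it, $\dot X\le-c_1X/2$, so $X$ decreases and

$$
\int(X+Y)\,dt\le2\int X\,dt\le C.
$$

Thus $Y$ shrinks by at most a constant factor on the interval. We conclude that $X\le CY$ at all times. Pinsker's inequality and the triangle inequality give the first claim.

Substituting $X\le CY$ gives $\dot Y\ge-CY^2$. Hence $1/Y(t)\le1/R(0)+Ct$, which is the second claim. ∎
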